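# Minimax Analysis of Density Ratio Estimation under Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanamori, Suzuki and Sugiyama compared three ways of fitting an exponential model to a density ratio: (A) separate density estimation, (B) logistic regression, and (C) direct Kullback-Leibler minimization. They showed that (A) is the best of the three for correct models and (C) is the best for misspecified ones. We introduce a method (D), which fits the model on nested level sets of the ratio and uses each fit only on the layer added last. We first prove that, for correct models, (D) is asymptotically more accurate than (A), apart from a degenerate case. We then determine the minimax excess divergence under misspecification when the ratio has $\beta\in(1,2]$ moments. Its order is $1/n$ for $\beta\ge3/2$ and $n^{-2(\beta-1)}(\log n)^{-2(3-2\beta)}$ for $\beta<3/2$, and (D) attains it without knowing $\beta$. For every $\beta<2$, all estimators that stay inside the model, including (C), are polynomially slower in the worst case.

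**Keywords**

density ratio estimation, model misspecification, minimax rate, improper estimation, heavy tails.

## 1 Introduction

Ratios of probability densities are needed in covariate shift adaptation, outlier detection and divergence estimation. They are often heavy-tailed. For example, the ratio of $N(0,\sigma^2)$ to $N(0,1)$ has infinite variance under the denominator as soon as $\sigma^2\ge2$.

Kanamori, Suzuki and Sugiyama [10] studied three estimators based on an exponential model: (A) the ratio of two maximum likelihood density estimates, (B) logistic regression, and (C) empirical Kullback-Leibler minimization. For correct models they obtained the ranking (A), (B), (C). For misspecified models they showed that, in general, only (C) converges to the best approximation in the model. They recommended (C), and suggested that lost accuracy in correct models is the cost of robustness.

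The efficiency of the logistic loss in correct models is well understood [15, 16], and root-$n$ finite-sample bounds for (C) appear in [7]. Unbounded ratios have been treated by trimming [13], by clipping [17], and by nonparametric methods under smoothness assumptions [12, 18]. Bach [1] reduces the variance of (C) with a spectral estimator, at the cost of some bias. In one-sample density estimation, Mourtada and Gaïffas [14] showed that *improper* estimators, which may leave the model, can be more robust than *proper* ones, which stay inside it. To our knowledge, the minimax excess divergence for heavy-tailed ratios has not been determined.

We construct an improper method (D) that improves both halves of the comparison in [10]. For correct models, it comes arbitrarily close to the efficiency of any chosen root-$n$ estimator, and thereby improves on (A). For misspecified models, it is minimax rate optimal among all estimators. It needs only $3/2$ moments for the rate $1/n$, whereas proper estimators need two. Below $3/2$ moments we also determine how much accuracy in correct models must be given up for robustness.

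Several ingredients are borrowed. Truncation is standard in importance sampling [8]. Our telescoping identity is the be-the-leader argument of online learning [9], applied to regions of the sample space, and fitting on growing regions is also the idea of Khmaladze's innovation transform [11]. The compromise between an efficient and a robust estimator is in the spirit of Bickel [2]. The trade-off lower bound adapts the constrained risk argument of Brown and Low [3].

## 2 Density Ratio Estimation

This section describes the problem and the four methods.

### 2.1 Problem Formulation

Let $P$ and $Q$ be distributions with densities on $\mathcal X\subset\mathbb R^d$, with $P\ll Q$. We observe two independent i.i.d. samples of size $n$, one from each, and estimate $r^*=dP/dQ$. We write $Pf=\int f\,dP$ and $P[f;S]=\int_Sf\,dP$. The empirical distributions are $P_n$ and $Q_n$.

For a given statistic $\xi$, the exponential model is
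$$r_\theta(x)=\exp\{\theta^\top\phi(x)\},\qquad \phi=(1,\xi^\top)^\top,\quad\theta\in\mathbb R^p .$$

### 2.2 Measure of Accuracy

As in [10], accuracy is measured by the expected unnormalized Kullback-Leibler divergence:
$$\mathrm{UKL}(r)=P\log\frac{r^*}{r}-1+Qr,\qquad J(\hat r)=\mathbb E\,\mathrm{UKL}(\hat r).$$
The *excess divergence* is
$$\mathcal E(\hat r)=J(\hat r)-J^*,\qquad J^*=\inf_\theta \mathrm{UKL}(r_\theta).$$
It is nonnegative for proper estimators. For $S\subset\mathcal X$, we define the restricted loss
$$L_S(\theta)=Q[r_\theta;S]-P[\theta^\top\phi;S],$$
and denote its empirical version by $\hat L_S$.

### 2.3 Methods (A), (B) and (C): Estimation inside the Model

Method (A) fits an exponential family with sufficient statistic $\xi$ to each sample by maximum likelihood, and takes the ratio. Method (B) takes the odds of a logistic regression on $\phi$ that separates the samples. Method (C) minimizes $\hat L_{\mathcal X}$.

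Following [10], each output is rescaled so that $Q_n\hat r=1$. If an optimizer does not exist, we let the output be $1$. All three methods are proper.

### 2.4 Method (D): Layered Kullback-Leibler Minimization

Put $N=n/\log^2n$. The method uses integers $k_0\le K\le\log N$ and an arbitrary auxiliary estimator $\check\theta$, such as (A) or (B) before rescaling. We write $T=e^K$. The *default* choice is $K=\lfloor\log N\rfloor$.

1. **Pilot.** Using the first $\lfloor\sqrt n\rfloor$ points of each sample, let $\tilde\theta$ minimize $\hat L_{\{|\phi|\le\sqrt{\log n}\}}$ over $|\theta|\le\log n$.
2. **Nested fits.** For $k_0\le k\le K$, let $S_k=\{\tilde\theta^\top\phi\le k\}$. Using the remaining points, let $\hat\theta_k$ minimize $\hat L_{S_k}$ over $|\theta-\tilde\theta|\le1/k$. Put $\hat\theta_{K+1}=\hat\theta_K$.
3. **Efficiency step.** Let $\hat\theta^\circ=\check\theta$ if $|\check\theta-\hat\theta_{k_0}|\le e^{k_0}/\sqrt n$, and $\hat\theta^\circ=\hat\theta_{k_0}$ otherwise.
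4. **Assembly.** Define the layers $\Omega_{k_0}=S_{k_0}$, $\Omega_k=S_k\setminus S_{k-1}$ for $k_0<k\le K$, and $\Omega_{K+1}=S_K^c$. Set
$$\hat f=\hat\theta^{\circ\top}\phi\ \text{ on }\Omega_{k_0},\qquad \hat f=\hat\theta_k^\top\phi\ \text{ on }\Omega_k\quad(k>k_0).$$
Clip $\hat f$ to $[-\log^2n,\log^2n]$ and exponentiate to obtain $\hat r_{\rm D}$.

Ties are broken by smallest norm. Apart from $\check\theta$, the method solves $O(\log n)$ convex problems in $\mathbb R^p$.

## 3 Moment Classes for Exponential Models

For $1<\beta\le2$ and $M\ge2$, let $\mathcal P_\beta(M)$ be the set of pairs $(P,Q)$ for which some $\bar\theta$ satisfies the following conditions, where $\bar r=r_{\bar\theta}$ and $d\nu=\bar r\,dQ$:

- **(P1)** $\nu\phi=P\phi$, $\ |\bar\theta|\le M$, and $H:=\nu[\phi\phi^\top]\succeq I/M$;
- **(P2)** $(P+\nu)\,e^{|\phi|/M}\le M$;
- **(P3)** $Q\big[|\phi|^2\{(r^*)^\beta+\bar r^\beta\}\big]\le M$.

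With $\psi(t)=e^t-1-t$, condition (P1) gives
$$\mathrm{UKL}(r_\theta)-\mathrm{UKL}(\bar r)=\nu\,\psi\big((\theta-\bar\theta)^\top\phi\big).\tag{1}$$
Hence $\bar r$ is the best approximation in the model. The correctly specified subclass, where $r^*=\bar r$, is denoted by $\mathcal P^\circ_\beta(M)$.

No smoothness of $r^*$ is assumed. For correct models, the moment in (P3) with $\beta=2$ is finite exactly when the asymptotic formula for (C) in [10, Lemma 3] is finite.

## 4 Accuracy Analysis for Correctly Specified Models

We begin with a uniform bound. All proofs are in the appendices.

**Theorem 1** *There is $k_*=k_*(M,p)$ such that, for each $k_0\ge k_*$, the following holds with constants $C_0,n_0$ depending only on $M,p,k_0$. For all $n\ge n_0$, $\beta\in(1,2]$, $k_0\le K\le\log N$ and $\check\theta$,*
$$\sup_{\mathcal P_\beta^\circ(M)}J(\hat r_{\rm D})\le C_0\,\frac{T^{(3-2\beta)_+}}{n}.$$

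When the rate is $1/n$, method (D) nearly inherits the leading constant of the auxiliary estimator. In the rest of this section, $K$ takes its default value.

**Theorem 2** *Let $(P,Q)\in\mathcal P^\circ_{3/2}(M)$. Suppose that $\sqrt n(\check\theta-\bar\theta)\to Z$ in distribution, with $\mathbb E|Z|^2<\infty$. For every $\varepsilon>0$ and all sufficiently large $k_0$,*
$$\limsup_{n\to\infty}2nJ(\hat r_{\rm D})\le\mathbb E[Z^\top HZ]+\varepsilon .$$

We apply this in the setting where (A) was found to be best.

**Corollary 3** *Let $P$ and $Q$ have interior natural parameters in a minimal exponential family with sufficient statistic $\xi$. Suppose that $Q(r^*-1)^2<\infty$ and that $r^*$ is not $Q$-a.e. an affine function of $\xi$. Let $\check\theta$ be method (A) before rescaling. Then, for all sufficiently large $k_0$,*
$$\limsup_{n\to\infty}\frac{J(\hat r_{\rm D})}{J(\hat r_{\rm A})}<1 .$$

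Thus the asymptotic ranking of [10, Theorems 4 and 5], which extends a result of Efron [5], becomes
$$J(\hat r_{\rm D})<J(\hat r_{\rm A})\le J(\hat r_{\rm B})\le J(\hat r_{\rm C}).$$
The gain over (A) comes from avoiding the noise of rescaling. The unrescaled version of (A) has this gain too, but it lacks the guarantee under misspecification proved for (D) in Section 5.

When the ratio has infinite variance, the improvement can be polynomial even for a fixed pair.

**Proposition 4** *Let $P=N(0,\sigma^2)$ with $\sigma^2>2$, $Q=N(0,1)$ and $\xi(x)=(x,x^2)^\top$. Fix $\eta>0$. Each of (A), (B) and (C) has $J\ge n^{-2/\sigma^2-\eta}$ for large $n$. For sufficiently large $k_0$,*
$$J(\hat r_{\rm D})=\begin{cases}O(1/n),&\sigma^2<3,\\ O(n^{-2/(\sigma^2-1)+\eta}),&\sigma^2\ge3.\end{cases}$$

## 5 Accuracy Analysis for Misspecified Models

We now allow $r^*\ne\bar r$. The estimator is unchanged, and $\check\theta$ need not be consistent.

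**Theorem 5** *Under the conditions of Theorem 1,*
$$\sup_{\mathcal P_\beta(M)}\mathcal E(\hat r_{\rm D})\le C_0\left(\frac{T^{(3-2\beta)_+}}n+\frac{T^{-2(\beta-1)}}{\log^2T}\right).$$
*For the default $K$, the right side is $O(N^{(3-2\beta)_+}/n)$.*

*For the default $K$, moreover, $\limsup_n\mathcal E(\hat r_{\rm D})<0$ at every fixed pair in $\mathcal P_\beta(M)$ for which some integer $k\ge k_0$ satisfies $Q(\bar r=e^k)=0$ and $(\nu-P)[\phi;\bar r\le e^k]\ne0$.*

So when the misspecification is visible on one such level set, (D) is eventually strictly better than every member of the model.

For the lower bounds, we assume that the statistic is nondegenerate and unbounded:

**(U)** The coordinates of $\phi$ are linearly independent modulo Lebesgue null sets, and $\{k\le|\xi|\le k+1\}$ has positive Lebesgue measure for all large integers $k$.

The normal, exponential, gamma and beta families all satisfy (U).

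**Theorem 6** *Assume (U), fix $\beta\in(1,2]$, and let $M$ be sufficiently large. There is $c>0$ such that the following hold for all large $n$.*

*(i) Every estimator satisfies $\sup_{\mathcal P_\beta(M)}\mathcal E(\hat r)\ge cN^{(3-2\beta)_+}/n$.*

*(ii) Every proper estimator satisfies $\sup_{\mathcal P_\beta(M)}\mathcal E(\hat r)\ge cN^{(2-\beta)/\beta}/n$.*

*(iii) Let $\beta<3/2$, and let $T=e^k\in[N^{1/\beta},N]$ with $k$ an integer. For every estimator,*
$$\sup_{\mathcal P^\circ_\beta(M)}J(\hat r)\le c\,\frac{T^{3-2\beta}}n\quad\Longrightarrow\quad\sup_{\mathcal P_\beta(M)}\mathcal E(\hat r)\ge c\,\frac{T^{-2(\beta-1)}}{\log^2T}.$$

Theorems 5 and 6(i) give our main conclusion.

**Corollary 7** *Under the conditions of Theorem 6,*
$$\inf_{\hat r}\sup_{\mathcal P_\beta(M)}\mathcal E(\hat r)\asymp\begin{cases}1/n,&3/2\le\beta\le2,\\ n^{-2(\beta-1)}(\log n)^{-2(3-2\beta)},&1<\beta<3/2.\end{cases}$$
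*Method (D) with fixed $k_0\ge k_*$ and the default $K$ attains this rate.*

Up to logarithms, the bound in Theorem 6(ii) is $n^{-2(\beta-1)/\beta}$, the square of the optimal rate for estimating a mean with $\beta$ moments [4]. For $1<\beta<2$ we have $(2-\beta)/\beta>(3-2\beta)_+$. Therefore no trimming, regularization or change of loss can make (C) optimal as long as its output stays in the model. At $\beta=3/2$, for instance, the bound for proper estimators is $n^{-2/3}$ up to logarithms, while (D) achieves $1/n$.

Theorem 6(iii) quantifies the cost of robustness. With constant $K$, Theorem 1 gives the rate $1/n$ in correct models for every $\beta>1$. For $\beta<3/2$, however, a minimax estimator must be polynomially slower than this in correct models. Theorems 1 and 5 show that varying $K$ attains the whole trade-off in (iii), up to constants.

## 6 Conclusions

Method (D) combines the accuracy of density-based estimation in correct models with minimax optimality in misspecified ones. Robustness costs nothing in rate when the ratio has at least $3/2$ moments. Below that threshold it has a polynomial cost, which we have determined.

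The results concern the expected divergence in fixed dimension, and we have not optimized $C_0$ or $n_0$. Theorem 2 and Corollary 3 are pointwise: the required $k_0$ depends on the pair, and increasing it enlarges $C_0$.

## A Basic Inequalities for Method (D)

In Appendices A–C, the positive constants $c,C$ depend only on $M$ and $p$. The sample size exceeds a threshold that may also depend on $k_0$. Put
$$\alpha=\beta-1,\qquad\delta=1/M,\qquad\mu=P+\nu,\qquad v_k=e^{(1-\alpha)k}/n .$$
By (P2), for $0\le j\le6$ and $t\ge0$,
$$\mu\big[|\phi|^je^{\delta|\phi|/4};|\phi|>t\big]\le Ce^{-\delta t/2}.\tag{2}$$

Choose $R=R(M)$ such that $\nu[|\phi|^2;|\phi|>R]\le1/(2M)$. Let $\mathcal X_0=\{|\phi|\le R\}$ and $\lambda=e^{-R}/(4M)$. Then $\nu[\phi\phi^\top;\mathcal X_0]\succeq I/(2M)$, so
$$\lambda I\preceq\nabla^2L_S(\theta)\preceq CI\qquad\text{for }S\supset\mathcal X_0,\ |\theta-\bar\theta|\le\delta/4.\tag{3}$$
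Apply Hoeffding's inequality to the bounded entries of $\bar r\phi\phi^\top1_{\mathcal X_0}$. For a sample of size $n'$, it shows that the lower bound in (3) holds for all these $\hat L_S$ outside an event of probability $Ce^{-cn'}$.

We also use the following fact.

**(F)** If $F$ is convex, $\nabla^2F\succeq\lambda I$ on the ball of radius $\rho$ about $\theta'$, and $|\nabla F(\theta')|<\lambda\rho$, then $F$ has a unique minimizer, within distance $|\nabla F(\theta')|/\lambda$ of $\theta'$.

Indeed, the outward radial derivative at distance $t\le\rho$ is at least $\lambda t-|\nabla F(\theta')|$.

Call the pilot *good* if $|\tilde\theta-\bar\theta|\le1/(4\log n)$.

**Lemma 8** *The pilot is good with probability at least $1-\exp(-n^{1/5})$.*

Proof: Let $s=\sqrt{\log n}$. By (P1) and (2), the gradient of the pilot objective at $\bar\theta$ has a mean of norm at most $Ce^{-\delta s/2}$. This gradient averages $\lfloor\sqrt n\rfloor$ i.i.d. vectors bounded by $2se^{Ms}=n^{o(1)}$. By Hoeffding's inequality, it is within $n^{-1/8}$ of its mean except with probability $\exp(-n^{1/4-o(1)})$. Since $Ce^{-\delta s/2}+n^{-1/8}=o(1/\log n)$, the empirical version of (3) and (F) give the claim. ■

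In the rest of this appendix we condition on the pilot sample and assume that the pilot is good. The conditional expectation is denoted by $\mathbb E'$. Since $K+1\le\log n$, we have $|\tilde\theta-\bar\theta|\le1/(4k)$ for all $k\le K+1$. Also
$$S_k^c\subset\{|\phi|>k/(M+1)\}.\tag{4}$$
Take $k_*\ge\max\{(M+1)R,20M\}$, so that $S_k\supset\mathcal X_0$ and $5/k\le\delta/4$. Define
$$w_k=\bar re^{2|\phi|/k},\qquad m_k=Q[|\phi|^2w_k;\Omega_k].$$
Then $r_\theta\le w_k$ whenever $|\theta-\bar\theta|\le2/k$. This ball contains $\hat\theta_k$, also for $k=K+1$, and it contains $\hat\theta^\circ$ for $k=k_0$.

**Lemma 9** *For $k_0\le k\le K$ and $j=1,2,3$,*
$$Q[|\phi|^{2j}w_k^2;S_k]\le Ck^{2j-2}e^{(1-\alpha)k},\tag{5}$$
$$\mu[|\phi|;S_k^c]\le C\min\{e^{-ck},e^{-\alpha k}/k\}.\tag{6}$$
*Furthermore,*
$$\sum_{k=k_0+1}^{K+1}e^{\alpha k}m_k\le C\,Q\Big[|\phi|^2\bar r^\beta;|\phi|>\frac{k_0}{M+1}\Big]+Ce^{-k_0}\le C.\tag{7}$$

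Proof: The bound $Ce^{-ck}$ in (6) follows from (2) and (4). For the other bounds, split each integral at $|\phi|=4Mk$.

Consider first $|\phi|>4Mk$. By (2), this region contributes at most $Ce^{-2k}$ to (6) and to $m_k$. On $S_k$ we have $w_k^2\le\bar re^{k+5|\phi|/k}$, so it contributes at most $Ce^{-k}$ to (5).

On $|\phi|\le4Mk$, the functions $r_{\tilde\theta}$, $\bar r$ and $w_k$ agree up to constant factors. We use this in three ways.

- On $S_k$, we have $|\phi|^{2j}w_k^2\le Ck^{2j-2}e^{(1-\alpha)k}|\phi|^2\bar r^\beta$. Then (P3) gives (5).
- On $S_k^c$, (4) gives $|\phi|\le Ck^{-1}e^{-\alpha k}|\phi|^2\bar r^\alpha$. Since $r^*\bar r^\alpha\le(r^*)^\beta+\bar r^\beta$, we have $\mu[|\phi|^2\bar r^\alpha]\le2M$, and (6) follows.
- On $\Omega_k$ with $k>k_0$, we have $e^{\alpha k}w_k\le C\bar r^\beta$. These layers are disjoint subsets of $S_{k_0}^c$, so summing and using (4) gives (7). ■

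Write $L_k=L_{S_k}$. By (P1), $|\nabla L_k(\bar\theta)|\le\mu[|\phi|;S_k^c]$. After enlarging $k_*$, (6) and (F) show that $L_k$ has a unique minimizer $\theta_k$, with
$$|\theta_k-\bar\theta|\le C\min\{e^{-ck},e^{-\alpha k}/k\}\le\frac1{4k}.\tag{8}$$
If $r^*=\bar r$, then $\theta_k=\bar\theta$. Put $\theta_{K+1}=\theta_K$ and $\Delta_k=\hat\theta_k-\theta_k$.

**Lemma 10** *For $k_0\le k\le K$,*
$$\mathbb E'|\Delta_k|^2\le Cv_k,\qquad|\mathbb E'\Delta_k|\le Ckv_k .$$

Proof: Write $\Delta=\Delta_k$, $g=\nabla\hat L_{S_k}(\theta_k)$, $\hat H_k=\nabla^2\hat L_{S_k}(\theta_k)$ and $H_k=\nabla^2L_k(\theta_k)$. Let $W$ be the average of $|\phi|^3w_k1_{S_k}$ over the denominator points used in Step 2. There are at least $n/2$ of these points. By (2) and (5),
$$\mathbb E'g=0,\qquad\mathbb E'|g|^2\le Cv_k,\qquad\mathbb E'\|\hat H_k-H_k\|^2\le Ck^2v_k,$$
$$\mathbb E'W\le C,\qquad \mathbb E'(W-\mathbb E'W)^2\le Ck^4v_k .$$

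By (8), $|\theta_k-\tilde\theta|\le1/(2k)$. So $\theta_k$ is feasible in Step 2, and $|\Delta|\le2/k$. Constrained optimality gives $\nabla\hat L_{S_k}(\hat\theta_k)^\top\Delta\le0$. With the empirical version of (3), this implies
$$|\Delta|\le|g|/\lambda\quad\text{outside an event of probability }Ce^{-cn}.\tag{9}$$
The first claim follows, and so does $\mathbb E'|\Delta|^4\le Cv_k/k^2$.

If $|\Delta|<1/(2k)$, then $\hat\theta_k$ is an interior minimizer and its gradient vanishes. Taylor expansion then gives
$$|g+H_k\Delta|\le\|\hat H_k-H_k\||\Delta|+W|\Delta|^2 .$$
If $|\Delta|\ge1/(2k)$, we have instead
$$|g+H_k\Delta|\le2k|\Delta|\,(|g|+C|\Delta|).$$
By the Cauchy-Schwarz inequality, both right sides have expectation at most $Ckv_k$. In particular,
$$\mathbb E'[W|\Delta|^2]\le Cv_k+(Ck^4v_k)^{1/2}(Cv_k/k^2)^{1/2}\le Ckv_k.$$
Since $\mathbb E'g=0$ and $H_k\succeq\lambda I$, the second claim follows. ■

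The next lemma is the central step. The variance of the $k$-th fit is weighted only by the mass of its own layer, and its bias enters only through its square. Put
$$\Gamma=L_{k_0}(\hat\theta^\circ)-L_{k_0}(\theta_{k_0}),\qquad d_k=|\theta_k-\theta_{k-1}|.$$

**Lemma 11** *We have*
$$\mathbb E'\,\mathrm{UKL}(\hat r_{\rm D})-J^*\le\mathbb E'\Gamma+C\sum_{k=k_0+1}^{K+1}m_kv_k+Cn^{-2}+\Xi,$$
*where*
$$\Xi=-\frac\lambda4\sum_{k=k_0+1}^Kd_k^2+C\sum_{k=k_0}^Kk^2v_k^2+C|\theta_K-\bar\theta|^2 .$$
*If $r^*=\bar r$, the term $\Xi$ may be omitted.*

Proof: Clipping increases the divergence by at most $P(\hat f-\log^2n)_++e^{-\log^2n}$. Since $|\hat f|\le(M+1)|\phi|$, (2) bounds this by $Cn^{-2}$. It remains to treat the unclipped estimator.

Write $\ell_k=L_{\Omega_k}$ and $L=L_{\mathcal X}$. Then
$$\mathrm{UKL}(e^{\hat f})-J^*=\Gamma+\Big\{\sum_{k=k_0}^{K+1}\ell_k(\theta_k)-L(\bar\theta)\Big\}+\sum_{k=k_0+1}^{K+1}\{\ell_k(\hat\theta_k)-\ell_k(\theta_k)\}.\tag{10}$$
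Since $\ell_k=L_k-L_{k-1}$ for $k_0<k\le K$ and $\ell_{K+1}=L-L_K$, telescoping gives
$$\sum_{k=k_0}^{K+1}\ell_k(\theta_k)=L(\theta_K)-\sum_{k=k_0+1}^K\{L_{k-1}(\theta_k)-L_{k-1}(\theta_{k-1})\}.$$
By (3), the first braced term in (10) is therefore at most
$$C|\theta_K-\bar\theta|^2-\frac\lambda2\sum_{k=k_0+1}^Kd_k^2.\tag{11}$$

For $k>k_0$, the Hessian of $\ell_k$ has norm at most $m_k$ between $\theta_k$ and $\hat\theta_k$. By Lemma 10,
$$\mathbb E'\ell_k(\hat\theta_k)-\ell_k(\theta_k)\le\nabla\ell_k(\theta_k)^\top\mathbb E'\Delta_k+Cm_kv_k .$$
For $k\le K$, the gradient $\nabla\ell_k(\theta_k)=-\nabla L_{k-1}(\theta_k)$ has norm at most $Cd_k$. The linear term is thus at most
$$Cd_kkv_k\le\frac\lambda4d_k^2+Ck^2v_k^2.$$
For $k=K+1$, the gradient is $\nabla L(\theta_K)$, of norm at most $C|\theta_K-\bar\theta|$. The linear term is then at most $C|\theta_K-\bar\theta|^2+CK^2v_K^2$. Adding these bounds to (11) proves the inequality.

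If $r^*=\bar r$, the first braced term in (10) and all these gradients vanish. ■

## B Proof of Theorems 1 and 5

Because of clipping, $\mathrm{UKL}(\hat r_{\rm D})-J^*\le e^{\log^2n}+\log^2n+C$ for every sample. By Lemma 8, bad pilots contribute at most $Cn^{-2}$ to $\mathcal E(\hat r_{\rm D})$.

For good pilots, we bound the terms in Lemma 11. By (3), Step 3 and Lemma 10,
$$\mathbb E'\Gamma\le C\,\mathbb E'|\hat\theta^\circ-\theta_{k_0}|^2\le Ce^{2k_0}/n.$$
By (7),
$$\sum_km_kv_k=\frac1n\sum_ke^{\alpha k}m_k\,e^{(1-2\alpha)k}\le\frac{CT^{(1-2\alpha)_+}}n.$$
Since $K^2e^K\le n$,
$$\sum_{k\le K}k^2v_k^2\le\frac{T^{(1-2\alpha)_+}}n\sum_{k\le K}\frac{k^2e^k}n\le\frac{2T^{(1-2\alpha)_+}}n.$$
Finally, (8) gives $|\theta_K-\bar\theta|^2\le CT^{-2\alpha}/K^2$. As $1-2\alpha=3-2\beta$, both uniform bounds follow. For the default $K$, we have $T^{-2\alpha}/K^2\asymp N^{1-2\alpha}/n$.

Now let $k$ be as in the last assertion of Theorem 5. By dominated convergence,
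$$\nabla L_k(\bar\theta)\to(\nu-P)[\phi;\bar r\le e^k]\ne0,$$
uniformly over good pilots. By (3), there is $a>0$ such that $|\theta_k-\bar\theta|\ge a$ for large $n$. By (8), some fixed $j>k$ has $|\theta_j-\bar\theta|\le a/2$. Hence $\sum_{i=k+1}^jd_i^2\ge a^2/(4j)$. All positive terms in Lemma 11 tend to zero, so $\limsup_n\mathcal E(\hat r_{\rm D})\le-\lambda a^2/(16j)$. ■

## C Proof of Theorem 2

Take $\alpha=1/2$. Lemma 11, (7) and the bound for bad pilots give
$$\limsup_n2nJ(\hat r_{\rm D})\le\limsup_n2n\,\mathbb E[\Gamma;\text{good}]+\epsilon(k_0),\tag{12}$$
where $\epsilon(k_0)\to0$ as $k_0\to\infty$, by dominated convergence in (7).

Fix $k_0$ and put
$$\Lambda=e^{k_0},\quad Y=\sqrt n(\hat\theta_{k_0}-\bar\theta),\quad Y^\circ=\sqrt n(\hat\theta^\circ-\bar\theta),\quad Z_n=\sqrt n(\check\theta-\bar\theta).$$
On $S_{k_0}$ we have $\bar r^4\le\bar re^{3k_0+3|\phi|/k_0}$. So the summands of the gradient $g$ in Lemma 10, for $k=k_0$, have fourth moments bounded uniformly over good pilots. Consequently $\mathbb E'|g|^4\le3(\mathbb E'|g|^2)^2+O(n^{-3})$, and (9) gives
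$$\limsup_n\mathbb E[|Y|^4;\text{good}]\le C\Lambda.$$

Since $P=\nu$, (2) gives
$$2n\Gamma=2n\,\nu\big[\psi(Y^{\circ\top}\phi/\sqrt n);S_{k_0}\big]\le Y^{\circ\top}HY^\circ+C|Y^\circ|^3/\sqrt n.$$
We always have $|Y^\circ|\le|Y|+\Lambda$, so the last term is negligible in expectation. If both $|Y|$ and $|Z_n|$ are at most $\Lambda/2$, then $Y^\circ=Z_n$. Thus
$$Y^{\circ\top}HY^\circ\le Z_n^\top HZ_n1_{\{|Z_n|\le\Lambda/2\}}+C\Lambda^21_{\{|Z_n|\ge\Lambda/2\}}+C|Y|^4/\Lambda^2 .$$
The first two terms are bounded upper semicontinuous functions of $Z_n$. Hence (12) is at most
$$\mathbb E[Z^\top HZ]+C\Lambda^2\Pr(|Z|\ge\Lambda/2)+C/\Lambda+\epsilon(k_0).$$
The last three terms tend to zero as $k_0\to\infty$. ■

## D Proof of Corollary 3

Put $\chi^2=Q(r^*-1)^2$. Conditions (P1) and (P2) hold for large $M$, because the family is minimal and the parameter of $P$ is interior. Condition (P3) holds with $\beta=3/2$, because
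$$Q[|\phi|^2(r^*)^{3/2}]\le(P|\phi|^4)^{1/2}(1+\chi^2)^{1/2}.$$

Let $\eta_P,\eta_Q$ and $F_P,F_Q$ be the means and covariance matrices of $\xi$. The two maximum likelihood errors, multiplied by $\sqrt n$, converge to independent vectors $U\sim N(0,F_P^{-1})$ and $V\sim N(0,F_Q^{-1})$. By the delta method, Theorem 2 applies with
$$Z^\top\phi=(U-V)^\top(\xi-\eta_P)-V^\top(\eta_P-\eta_Q).$$
With $a=\mathrm{tr}(I+F_PF_Q^{-1})$, we obtain
$$\mathbb E[Z^\top HZ]=a+(\eta_P-\eta_Q)^\top F_Q^{-1}(\eta_P-\eta_Q).$$
Since $\eta_P-\eta_Q=\mathrm{Cov}_Q(\xi,r^*)$, the last term is the variance of the $L^2(Q)$ projection of $r^*$ on the affine functions of $\xi$. By assumption, it is strictly less than $\chi^2$.

Let $\gamma$ be the error of (A) in the coefficient of $\xi$, so that $\sqrt n\gamma\to U-V$. Then
$$\log(\hat r_{\rm A}/r^*)=\gamma^\top(\xi-\eta_P)-\log Q_n\big[r^*e^{\gamma^\top(\xi-\eta_P)}\big].$$
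Because $Q[r^*(\xi-\eta_P)]=0$, Taylor expansion, (P2) and the law of large numbers show that the last logarithm equals $Q_nr^*-1+o_p(n^{-1/2})$. By (1),
$$2n\,\mathrm{UKL}(\hat r_{\rm A})=n\gamma^\top F_P\gamma+n(Q_nr^*-1)^2+o_p(1).$$
Fatou's lemma, along subsequences converging jointly in distribution, gives $\liminf_n2nJ(\hat r_{\rm A})\ge a+\chi^2$. Theorem 2 with small $\varepsilon$ completes the proof. ■

## E Proof of Proposition 4

Let $\beta^*=\sigma^2/(\sigma^2-1)\in(1,2)$, so that $r^*(x)=\sigma^{-1}e^{x^2/(2\beta^*)}$. For each $\beta\in(1,\beta^*)$, the pair lies in $\mathcal P_\beta^\circ(M)$ for some $M$. Theorem 1 gives the bounds for (D), since $\beta^*>3/2$ exactly when $\sigma^2<3$.

For the lower bound we use Esseen's inequality [6]. For i.i.d. real random variables $X_j$ and $t>0$, it states that
$$\sup_x\Pr\Big(x\le\sum_{j=1}^nX_j\le x+t\Big)\le C\big(n\,\mathbb E\min\{(X_1-X_2)^2/t^2,1\}\big)^{-1/2},$$
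with an absolute constant $C$.

Let $X_j$ be the values of $r^*$ on the denominator sample, so that $\Pr(X_1>t)=t^{-\beta^*+o(1)}$. We may assume that $\eta$ is small. Put $\epsilon_n=n^{-1/\sigma^2-\eta/3}$, so that $n\epsilon_n=n^{1/\beta^*-\eta/3}\to\infty$. For each fixed $a>0$, we have $n\Pr(|X_1-X_2|>2an\epsilon_n)\to\infty$. Hence
$$\Pr(|Q_nr^*-1|\le a\epsilon_n)\to0.$$

Each of (A), (B) and (C) returns some $r_{\hat\theta}$ with $Q_nr_{\hat\theta}=1$. If $|\hat\theta-\bar\theta|\le\epsilon_n$ and $n$ is large, then
$$|Q_nr^*-1|\le\epsilon_nQ_n\big[r^*|\phi|e^{\delta|\phi|/4}\big].$$
The last average converges to a finite limit. Thus $|\hat\theta-\bar\theta|>\epsilon_n$ with probability tending to one. On that event, (3) and convexity give $\mathrm{UKL}(r_{\hat\theta})\ge\lambda\epsilon_n^2/2$, which proves the claim. ■

## F Proof of Theorem 6

Here the constants depend only on $\xi$ and $\beta$, and again $\alpha=\beta-1$.

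**Construction.** By (U), there is a set $E_0$ of finite positive measure on which $\phi$ is bounded, and whose uniform distribution $\nu_0$ satisfies $\nu_0[\phi\phi^\top]\succ0$.

Let $T=e^k\in[N^{1/\beta},N]$ with $k$ an integer, so that $k\asymp\log n$. Covering the shell in (U) by finitely many balls gives a unit vector $u$ and a set $E$ of finite positive measure on which $|\xi-ku|\le2$. For large $n$, the sets $E$ and $E_0$ are disjoint. Let $\nu_1$ be uniform on $E$, and define
$$m=T^{-\alpha}/k^2,\qquad s=mk,\qquad P=(1-m)\nu_0+m\nu_1,$$
$$r_0=e^{u^\top\xi}\,P[e^{-u^\top\xi}],\qquad dQ_0=dP/r_0 .$$
Then $Q_0$ is a probability distribution, and $r_0$ belongs to the model with a bounded parameter. Also $r_0\asymp1$ on $E_0$ and $r_0\asymp T$ on $E$.

Put $\zeta=1_E-\kappa1_{E_0}$, where $\kappa=Q_0(E)/Q_0(E_0)\asymp m/T$. We consider the three pairs $(P,Q_h)$ given by
$$dQ_h=(1+h\zeta)\,dQ_0,\qquad h\in\{0,\pm\tfrac12\}.$$
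Quantities computed under $(P,Q_h)$ carry the subscript $h$. For any function $a$,
$$\mathrm{UKL}_h(r_0e^a)-\mathrm{UKL}_h(r_0)=F_h(a):=P\psi(a)+hU(a),\qquad U(a)=P[\zeta(e^a-1)].$$

The convex function $\theta\mapsto F_h(\theta^\top\phi)$ has Hessian between $cI$ and $CI$ on $|\theta|\le1/k$, because $mk^2\le1$. For $h=\pm\frac12$, its gradient at zero is $hP[\zeta\phi]$, whose norm is of order $s=o(1/k)$. By (F), its minimizer has norm $O(s)$. By the upper bound on the Hessian, its minimum is at most $-c_1s^2$ for some $c_1>0$. The excess losses $X_h(a)=\mathrm{UKL}_h(r_0e^a)-J_h^*$ therefore satisfy
$$X_0(a)=P\psi(a),\qquad X_h(a)\ge F_h(a)+c_1s^2\quad(h=\pm\tfrac12).\tag{13}$$

Since $sk\to0$, the true ratio and its best approximation are both within constant factors of $r_0$ on $E_0\cup E$. The corresponding measure $\nu$ is within constant factors of $P$. Moreover,
$$Pe^{\alpha|\phi|}\le C,\qquad Q_0[|\phi|^2r_0^\beta]=P[|\phi|^2r_0^\alpha]\le C(1+mk^2T^\alpha)\le C.$$
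So for all sufficiently large $M$, the three pairs belong to $\mathcal P_\beta(M)$, and $(P,Q_0)\in\mathcal P^\circ_\beta(M)$.

Let $D_h$ be the likelihood ratio of the data under $h$ against $0$. We have $Q_0\zeta^2\le Cm/T$ and $nm/T=n/(k^2T^\beta)\le C$. Hence
$$\mathbb E_0(D_h-1)^2=(1+h^2Q_0\zeta^2)^n-1\le Cnm/T\le C.\tag{14}$$

**Part (iii).** Write the estimator as $r_0e^{\hat a}$. The function $t\mapsto(1+h\zeta)e^t-t$ is convex, with its minimizer in $[-1,1]$. Clipping $\hat a$ to $[-1,1]$ therefore increases none of the three losses, and we may assume $|\hat a|\le1$. Then
$$U(\hat a)^2\le P\zeta^2\cdot P(e^{\hat a}-1)^2\le Cm\,P\psi(\hat a).$$
By hypothesis, $\mathbb E_0P\psi(\hat a)\le cT^{1-2\alpha}/n$, where $c$ is the constant of the theorem. By (14) and the Cauchy-Schwarz inequality,
$$|\mathbb E_{1/2}U(\hat a)-\mathbb E_{-1/2}U(\hat a)|\le C\Big(\frac{nm}T\Big)^{1/2}\Big(\frac{cmT^{1-2\alpha}}n\Big)^{1/2}=C\sqrt c\,s^2 .$$
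Average (13) over $h=\pm\frac12$ and use $\psi\ge0$. For small $c$, one of these two pairs has
$$\mathcal E(\hat r)\ge(c_1-C\sqrt c)s^2\ge\frac{c_1}2\,\frac{T^{-2\alpha}}{\log^2T}.$$

**Part (ii).** Take $k=\lceil(\log N)/\beta\rceil$, so that $s^2\asymp N^{(2-\beta)/\beta}/n$. A proper estimator has $\hat a=\hat\theta^\top\phi$. For a small constant $\varepsilon>0$, let $B$ be the event $X_0(\hat a)\ge\varepsilon s^2$.

The Hessian bound and convexity give $X_0(\hat a)\ge c\min\{|\hat\theta|,1/k\}^2$. Thus $|\hat\theta|\le C\sqrt\varepsilon s$ on $B^c$. By convexity again, $F_{1/2}(\hat a)\ge-Cs|\hat\theta|$. For small $\varepsilon$, (13) now gives $X_{1/2}(\hat a)\ge c_1s^2/2$ on $B^c$.

By (14), $\Pr_{1/2}(B)\le C\Pr_0(B)^{1/2}$. Hence $\Pr_0(B)+\Pr_{1/2}(B^c)$ is bounded below by a positive constant. Both excess losses are nonnegative for a proper estimator, so one of them has expectation at least $cs^2$.

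**Part (i).** For $\beta<3/2$, apply (iii) with $k=\lfloor\log N\rfloor$. Both thresholds are then of order $N^{3-2\beta}/n$, so the bound follows whether or not the hypothesis of (iii) holds.

For $\beta\ge3/2$, take $Q=\nu_0$ and the two correctly specified ratios
$$r^*_0=1,\qquad r^*_1=e^{\xi_1/\sqrt n}\big/\nu_0[e^{\xi_1/\sqrt n}].$$
Both pairs lie in $\mathcal P_\beta^\circ(M)$ for large $M$. Since $\mathrm{UKL}(r)\ge Q(\sqrt r-\sqrt{r^*})^2$, the two losses of any $r$ sum to at least $\frac12Q(\sqrt{r_1^*}-1)^2\ge c/n$. The likelihood ratio of the data has a bounded second moment, because $Q(r_1^*-1)^2\le C/n$. The two-event argument of part (ii) gives the lower bound $c/n$. ■
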